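# Circulation of Railway Rolling Stock Is Strongly NP-Hard for Two Train Unit Types and Two Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A passenger railway operator wants to cover its timetable with the cheapest possible fleet of train units. Alfieri, Groot, Kroon and Schrijver proved that this problem is NP-hard on a single line, using an unbounded number of train unit types. We show that it is strongly NP-hard for just the two types of their case study, on a line with two stations, a cyclic timetable, three positive demand levels, and any maximum train length of at least 6 carriages. The result holds whether or not the order of the units in the trains is taken into account.

It follows from the proof of a dichotomy. For one seat class, no length limit and any fixed list of types, the problem is polynomially solvable if copies of one type can replace every other type at no extra cost, and strongly NP-hard otherwise. In this dichotomy, trips without demand may be left empty. We also show that the known polynomial algorithm needs each of its four assumptions when the order of the units matters, unless P = NP.

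## 1 Introduction

Train units are expensive, and the demand for seats varies strongly over the day. Operators therefore uncouple units from quiet trains and couple them to busy ones. The *rolling stock circulation problem* asks for a cheapest fleet with which all passengers can be seated in this way.

Alfieri et al. [1] proved that this problem is NP-hard, both when the order of the units in a train is neglected (Model 1) and when it is taken into account (Model 2). Their reduction stores the numbers of a matching problem in the capacities of many different train unit types. A real line is operated with very few types, and their own case study has two. The hardness theorem therefore leaves open whether the problem is difficult for such rolling stock.

This paper shows that it is. For one seat class and no length limit, we determine exactly which fixed lists of types give a hard problem (Theorem 1). The units of the case study are among them, and they remain hard under the usual limit of 12 carriages (Theorem 2). The hard instances have two stations, equal running times and evenly spaced departures.

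Alfieri et al. also gave a polynomial algorithm for fixed numbers of trains, stations and types and a fixed maximum train length. Table 1 shows what happens if just one of these four quantities is allowed to grow.

| Trains | Stations | Types | Maximum length | Classes | Models | Theorem |
|---|---|---|---|---|---|---|
| unbounded | 2 | 2 | any value ≥ 6 carriages | 1 | 1 and 2 | 2 |
| 1 | unbounded | 2 | 4, 8 or 12 carriages | 1 | 1 and 2 | 3 |
| 1 | 2 | unbounded | 3 units | 2 | 1 and 2 | 4 |
| 3 | 2 | 2 | unbounded | 1 | 2 | 5 |

Table 1: Strongly NP-hard cases. In the first row the types themselves are fixed. In the other rows their data belong to the input.

Section 2 recalls the problem, and Section 3 discusses earlier work. The two models are defined in Section 4. Section 5 contains the theorems and their proofs, and Section 6 lists some open questions.

## 2 Problem description

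A *line* is a sequence of stations with end stations $A$ and $B$. A number of *trains* run up and down between $A$ and $B$. The movement of a train between two neighboring stations is a *trip*. The train units on a trip must offer enough seats and must fit along the platforms. A unit that is uncoupled stays at the station until some train picks it up.

Stops are short, so shunting is restricted. We use the usual rule described in [1, Sections 2.1 and 4.3].

**Shunting rule.** At a stop, units may be coupled to the front of the incoming train or uncoupled from the rear of the leaving train, but not both.

A train reverses at an end station. Hence both operations at $A$ take place at the same physical end of the train, which we call its *$A$-end*.

The case study of [1] uses units with 3 and 4 carriages, called *3-units* and *4-units* here. Their fixed costs are 3 and 4, and their second class capacities are 166 and 224. A train has at most 12 carriages.

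## 3 Related literature

Schrijver [9] minimizes the rolling stock on a single line. For one type of train unit he solves the problem by network flow methods, and for two types he uses integer programming. The polynomial half of our dichotomy is a direct application of his flow formulation.

Alfieri et al. [1] reduce from Numerical 3-Dimensional Matching. Their instances have two stations and two seat classes, and the numbers of trains and types both grow with the input. Their polynomial algorithm is a shortest path computation in a network of states, in the manner of Arkin and Silverberg [2].

Grimm et al. [6] observe that the number of types in [1] is far larger than in practice. They prove strong NP-hardness for a single type in a richer scheduling model, in which the admissible compositions and their successors are specified explicitly. This is the closest later result that we know of. It does not carry over to Model 1, or to Model 2 with the shunting rule above, since for a single type these are network flow problems.

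Cacchiani et al. [3] study the related NP-hard train unit assignment problem, with an emphasis on fleets of many types. Complexity classifications by machine classes are known in interval scheduling; see the survey by Kolen et al. [8]. There a job occupies one machine, and a reduction is free to choose the time intervals.

Our main reduction has no such freedom, because both the types and the pattern of the timetable are prescribed. One ingredient is in the spirit of the two-commodity flow reduction of Even et al. [5]: a single unit of one commodity tests the choices made by another. The main work is to force these choices to persist over the day, although Model 1 allows units to change trains at every stop.

## 4 Model formulation

### 4.1 Definitions and notation

Let $T$, $S$ and $J$ be the sets of trips, stations and types, and let $m$ be the number of trains. A trip has a start time, an end time, and a demand in each of two seat classes. It also has a maximum train length, which depends only on the two stations that it connects. Type $j$ has a positive length, a positive fixed cost $F_j$, and a capacity in each class. All data are nonnegative integers.

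An instance has *one class* if all first class demands are zero. Demand and capacity then refer to the second class, and the capacity of type $j$ is written $C_j$ and assumed positive.

### 4.2 Model 1: unordered trains

A *circulation* consists of a fleet of units and a sequence of trips for each unit. Each trip in a sequence starts at the station where the previous one ended, and at a later time. The circulation is *feasible* if the units on each trip meet its demands and respect its maximum length. A trip without demand may be left empty. The objective is to minimize the total fixed cost of the fleet.

By flow decomposition, this is Model 1 of [1], without the two constraints that are specific to the station of Alkmaar.

### 4.3 Model 2: ordered trains

In Model 2, the types of the units on each trip are also arranged in a sequence, the *composition*. Consecutive compositions of a train must be equal or must differ as the shunting rule allows.

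Model 1 is a relaxation of Model 2. Conversely, a feasible circulation in which each train uses only one type during the whole day is feasible for Model 2, because only the number of units in a train changes at a stop.

In Theorems 1 to 4 we prove lower bounds for Model 1 and construct circulations for Model 2. Each of these proofs therefore covers both models.

### 4.4 The shuttle timetable

The *shuttle timetable* for $m\ge2$ trains has only the stations $A$ and $B$. Train $i\in\{1,\dots,m\}$ makes the trips $(\ell,i)$ for $\ell=0,1,2,\dots$, up to a common last value. Trip $(\ell,i)$ starts at time $\ell m+2i$ and takes $m-1$ time units. It runs from $A$ to $B$ if $\ell$ is even, and back if $\ell$ is odd. Thus a train leaves each station every two time units. The $m$ trips with the same index $\ell$ form *leg* $\ell$.

**Lemma 1.** *A unit can make trip $(\ell',i')$ as its next trip after $(\ell,i)$ if and only if either $\ell'=\ell+1$ and $i'\ge i$, or $\ell'-\ell$ is odd and at least 3.*

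**Proof.** The stations match exactly when $\ell'-\ell$ is odd. The times match exactly when $(\ell'-\ell-1)m\ge2(i-i')$. Since $|i-i'|<m$, this inequality fails for $\ell'-\ell\le-1$ and holds for $\ell'-\ell\ge3$. For $\ell'-\ell=1$ it says that $i'\ge i$. □

The lemma has two immediate consequences.

**(S1)** No unit makes two trips of the same leg.

**(S2)** A unit that makes the trips $(\ell,i)$ and $(\ell+2,i')$ also makes a trip $(\ell+1,i'')$ with $i\le i''\le i'$.

## 5 Computational complexity

Most of our reductions start from the following NP-complete problem.

**Vertex Cover**

*Instance:* A graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $E\neq\emptyset$, and an integer $k$ with $1\le k<n$.

*Question:* Is there a set of at most $k$ vertices that meets every edge?

A smaller cover can always be extended to one with exactly $k$ vertices. Under the Exponential Time Hypothesis (ETH), Vertex Cover cannot be solved in time $2^{o(n)}$ [7].

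### 5.1 Fixed train unit types

For one class, we say that type $i$ *dominates* type $j$ if $\lceil C_j/C_i\rceil F_i\le F_j$. A unit of type $j$ can then be replaced by units of type $i$ without losing seats or increasing the cost.

**Theorem 1.** *Fix a finite list of train unit types, and consider instances with one class. The following holds for both models.*

*(a) If some type dominates all types, then instances without a length limit can be solved in polynomial time.*

*(b) Otherwise there is a constant $P_0$ such that, for every maximum train length $P\ge P_0$ including $P=\infty$, the problem is strongly NP-hard on shuttle timetables. Under ETH, it cannot be solved on these timetables in time $2^{o(m)}|T|^{O(1)}$.*

In the proof of (b), a vertex cover is represented by the trains that carry a large unit. An edge is tested by raising the demand on its two trains while only one spare small unit is free. Further legs force the large units to keep running. By (S2), they can then move only to trains with higher numbers, so they must stay in place during some complete series of tests.

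**Proof.** (a) Replace every unit by copies of the dominating type $i$ that travel together. It remains to find a minimum integer flow in the time-space graph, with lower bound $\lceil d/C_i\rceil$ on a trip with demand $d$. This takes polynomial time [9]. By Section 4.3, the result is also optimal for Model 2.

(b) *The types.* Among the cheapest types, choose one of largest capacity and call it *small*. Let $c$ be its capacity and $F$ its cost. Call a type *large* if the small type does not dominate it. Large types exist by assumption.

A large type $j$ satisfies $F\le F_j<\lceil C_j/c\rceil F$, so $C_j>c$. By the choice of the small type, it follows that $F_j>F$. Choose a cheapest large type, with capacity $c'$ and cost $F'$, and put

$$p=\lceil c'/c\rceil,\qquad q=\lceil F'/F\rceil-1,\qquad g=p-q,\qquad \delta=F'-qF .$$

From $F<F'<pF$ we obtain

$$q\ge1,\qquad g\ge1,\qquad qc<c',\qquad 0<\delta<gF. \tag{1}$$

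Put $d^*=\min\{c',(q+1)c\}$, so that $d^*>qc$. Let $b=q$ if every large type has capacity less than $(q+1)c$, and let $b=0$ otherwise. Let $P_0$ be the larger of the length of $p$ small units and the length of one unit of the chosen large type.

Give each small unit *weight* 1 and each large unit weight $q$. Any set of small and large units has the following properties.

**(W1)** If its capacity is at least $qc$, then its weight is at least $q$.

**(W2)** If it contains no large unit, then capacity at least $d^*$ implies weight at least $q+1$, and capacity at least $c'$ implies weight at least $q+g$.

**(W3)** For $s\in\{b,b+1\}$, capacity at least $sc$ implies weight at least $s$.

Properties (W1) and (W2) follow from the definitions, and (W3) is trivial for $b=0$. For $b=q$, the case $s=q$ is (W1). In the case $s=q+1$, one large unit is not enough. The set therefore contains either $q+1$ small units, or a large unit and at least one further unit.

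*The instance.* Let $(G,k)$ be an instance of Vertex Cover. Put $h=g(n-k)$ and $m=n+2h+1$. In increasing order of their numbers, the trains of the shuttle timetable are one *courier*, $h$ *left trains*, $n$ *vertex trains* (one for each vertex), and $h$ *right trains*. The $2h+1$ trains that are not vertex trains are called *auxiliary*.

Let $e_0,\dots,e_{R-1}$ be the list of all edges, repeated $km$ times, so that $R=km|E|$. For $0\le r<R$, *round* $r$ consists of the legs $4r,\dots,4r+3$, with the demands in Table 2. The rounds belonging to one copy of the edge list form a *sweep*. The day ends with the legs $4R$ and $4R+1$, which both have the demands of the first row.

| Leg | Courier | Left trains | Vertex trains | Right trains |
|---|---|---|---|---|
| $4r$ | $(b+1)c$ | $(b+1)c$ | $qc$ | $(b+1)c$ |
| $4r+1$ | $bc$ | $(b+1)c$ | $d^*$ for the two ends of $e_r$, otherwise $qc$ | $(b+1)c$ |
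| $4r+2$ | $bc$ | $bc$ | $c'$ | $bc$ |
| $4r+3$ | $bc$ | $bc$ | $qc$ | $bc$ |

Table 2: The demands in round $r$

Put $W=qn+(2h+1)(b+1)$. We claim that a feasible circulation of cost at most $FW+\delta k$ exists if and only if $G$ has a vertex cover of size $k$.

*From a circulation to a cover.* Take such a circulation for Model 1, and ignore the length limit. After replacing dominated units by small ones, we may assume that every unit is small or large. Let $W'$ be the weight of the fleet and $\lambda$ the number of large units. Every large unit costs at least $qF+\delta$, so

$$FW'+\delta\lambda\le FW+\delta k. \tag{2}$$

By (S1), (W1) and (W3), the units running in leg $4r$ have total weight at least $W$, for each $r=0,\dots,R$. Hence $W'\ge W$, and (2) gives $\lambda\le k$.

For $r<R$, consider the trips of the vertex trains and the right trains in leg $4r+2$, together with the trips of the courier and the left trains in leg $4r+4$. The trains in the second group have lower numbers than those in the first. By (S1) and (S2), no unit makes two of these trips.

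Let $\nu_r$ be the number of vertex trains without a large unit in leg $4r+2$. Adding the bounds (W1)–(W3) over the selected trips gives

$$W'\ \ge\ qn+g\nu_r+hb+(h+1)(b+1)\ =\ W+g(\nu_r-n+k). \tag{3}$$

Since $\nu_r\ge n-\lambda$, we get $W'-W\ge g(k-\lambda)$. With (2), this yields $gF(k-\lambda)\le\delta(k-\lambda)$. But $gF>\delta$ and $\lambda\le k$. Therefore $\lambda=k$, and then $W'=W$ by (2).

As all weights are positive, the whole fleet runs in every leg $4r$. Moreover, (3) now gives $\nu_r\le n-k$. So in every leg $4r+2$ the $k$ large units run on $k$ different vertex trains.

Thus every large unit runs in every even leg. By (S2), it runs in each of the legs $0,\dots,4R$, and its train number never decreases. In these legs the large units together change trains at most $k(m-1)$ times. There are $km$ sweeps, so during some sweep no large unit changes trains. Throughout this sweep, the large units occupy the trains of a fixed set $Q$ of $k$ vertices.

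Suppose that some edge has no end in $Q$, and let $r$ be its round in this sweep. By (W1)–(W3), the units running in leg $4r+1$ have weight at least

$$b+2h(b+1)+qn+2=W+1 .$$

This contradicts $W'=W$. Hence $Q$ is a vertex cover.

*From a cover to a circulation.* Let $Q$ be a vertex cover with $|Q|=k$. For the whole day, assign one unit of the chosen large type to each vertex train in $Q$. Likewise, assign $q$ small units to each other vertex train and $b$ small units to each auxiliary train. Add $2h+1$ small *spare* units. This fleet costs $FW+\delta k$.

In leg $4r$, each auxiliary train carries one spare. The spares then move as follows.

1. In leg $4r+1$, the spare of the courier joins the end of $e_r$ that is outside $Q$, if there is one, and otherwise stays on the courier. All other spares stay on their trains.
2. In leg $4r+2$, the $h$ spares of the left trains join the $n-k$ vertex trains outside $Q$, with $g$ spares for each train. In leg $4r+3$ they join the right trains, one for each train, and they stay there in leg $4r+4$.
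3. The other $h+1$ spares are parked after leg $4r+1$. They join the courier and the left trains in leg $4r+4$, one for each train.

Lemma 1 allows all these moves, and in leg $4r+4$ each auxiliary train again carries one spare. No unit changes trains before the final leg $4R+1$.

A vertex train in $Q$ has capacity $c'$, which meets all its demands. Any other vertex train has capacity at least $qc$ throughout. Its capacity is $(q+1)c$ in a leg $4r+1$ in which it is an end of $e_r$, and $pc\ge c'$ in every leg $4r+2$. An auxiliary train carries a spare whenever its demand is $(b+1)c$. So all demands are met.

Each train consists of one large unit or of at most $p$ small units, so its length is at most $P_0$. Each train uses only one type, so the circulation is feasible for Model 2. This proves the claim.

Since the types are fixed, $m=O(n)$. The number of trips and all numbers in the instance are polynomial in $n$. Both statements in (b) follow. □

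For the rolling stock of the case study, the construction needs no trips without demand.

**Theorem 2.** *Consider 3-units and 4-units with costs 3 and 4 and fixed capacities $c<c'<2c$, such as 166 and 224. For every maximum train length of at least 6 carriages, both models are strongly NP-hard on shuttle timetables with one class and all demands in $\{c,c',2c\}$. Under ETH, these instances cannot be solved in time $2^{o(m)}|T|^{O(1)}$.*

**Proof.** Neither type dominates the other. In the proof of Theorem 1(b) we have $p=2$, $q=g=b=1$, $d^*=c'$ and $P_0=6$. □

Six carriages is the smallest length at which any two of these units can be coupled. In the constructed circulation, all units start and end the day in $A$. Theorems 1(b) and 2 therefore remain true if the station inventories must be restored at night.

### 5.2 A single train

We next show that one train suffices for hardness if either the stations or the types are numerous. In the first case, the vertex cover is stored in the station inventories.

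**Theorem 3.** *If the number of stations is unbounded, then both models are strongly NP-hard for one train, one class, and 3-units and 4-units whose costs belong to the input. This holds with positive demands and maximum lengths in $\{4,8,12\}$.*

**Proof.** Let $(G,k)$ be an instance of Vertex Cover. A 3-unit has capacity 3 and cost 1. A 4-unit has capacity 4 and cost $k+2$. The stations, in order, are

$$A,\ A_1,B_1,\ A_2,B_2,\ \dots,\ A_{n+1},B_{n+1},\ B .$$

The pair $A_v,B_v$ is *zone* $v$. A trip within a zone is *inner*, and every other trip is *outer*. The maximum length is 4 on outer trips, 12 in the zones $1,\dots,n$, and 8 in zone $n+1$.

A *run* is a journey from one end station to the other, and the train starts in $A$. All demands are 3, with the following exceptions.

- In the first run, the inner trips of the zones $1,\dots,n$ have demand 6.
- In the third run, the inner trip of zone $n+1$ has demand 8.
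- After the fourth run, each edge $uv$ with $u<v$ receives a block of six runs. In the third run of the block, the inner trips of the zones $u$ and $v$ have demand 8.

We claim that cost at most $n+2+k+2(k+1)$ is attainable if and only if $G$ has a vertex cover of size $k$.

Take a circulation for Model 1 within this budget. Let $s_v$ be the number of units that start the day in zone $v$. Every outer trip carries exactly one unit, so an inner trip of zone $v$ carries at most $s_v+1$ units. The first and third runs show that $s_v\ge1$ for all zones. Put $Q=\{v\in V:s_v\ge2\}$. Counting the unit that starts in $A$, the fleet has at least $n+2+|Q|$ units.

Demand 8 in zone $n+1$ can only be met by two 4-units. The cost of a fleet is its number of units plus $k+1$ times its number of 4-units. Hence there are exactly two 4-units, and $|Q|\le k$.

If an edge $uv$ had no end in $Q$, then both trips with demand 8 in its block would need both 4-units. These trips belong to the same run, and only one unit leaves zone $u$ in that run. This is impossible, so $Q$ is a vertex cover.

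For the converse, let $Q$ be a cover with $|Q|=k$. The train starts with a 4-unit, and a second 4-unit is parked at $A_{n+1}$. For $v\in V$, we park two 3-units at $A_v$ if $v\in Q$, and one otherwise. This fleet meets the budget exactly.

The train passes a zone either unchanged or by an *exchange*. In an exchange, all units parked in the zone stand at the station of entry. They are coupled to the front of the train, in an order of our choice. At the station of exit, all units except the front one are uncoupled. This respects the shunting rule and the length limits. An exchange played backwards in time is an exchange in the opposite direction. Hence any sequence of runs can be undone by equally many further runs.

In the first run we exchange in the zones $1,\dots,n$, and in the third run in zone $n+1$. The second and fourth runs undo these steps. In the block of an edge $uv$ with $u<v$, the last three runs undo the first three, which are as follows.

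- *Both $u$ and $v$ lie in $Q$.* Runs 1 and 2 have no exchanges. In run 3, exchange in $u$ and $v$. Both inner trips carry three units.
- *Only $v$ lies in $Q$.* In run 1, exchange in $u$ and $n+1$. In run 2, exchange in $u$. Now one 4-unit is on the train and the other is at $A_u$. In run 3, exchange in $u$ and $v$. The train has two 4-units in zone $u$ and three units in zone $v$.
- *Only $u$ lies in $Q$.* In run 1, exchange in $u$, $v$ and $n+1$. In run 2, exchange in $v$, and then in $u$ with the parked 3-unit in front. Now the 4-units are at $A_u$ and $A_v$. In run 3, exchange in $u$ with the 4-unit in front, and then in $v$. The train has three units in zone $u$ and two 4-units in zone $v$.

In each case both demands of 8 are met, so the circulation is feasible for Model 2. □

With many types, the optimum is even hard to approximate. In **Hitting Set**, we are given nonempty sets $E_1,\dots,E_r\subseteq\{1,\dots,n\}$ and seek a smallest set that meets all of them. This is Set Cover with the roles of sets and elements exchanged. It has no polynomial-time approximation within any constant factor unless P = NP [4].

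**Theorem 4.** *If the number of types is unbounded, then both models are strongly NP-hard for one train, two stations, two classes and at most three units per trip. Unless P = NP, these instances cannot be approximated within any constant factor in polynomial time.*

**Proof.** Given an instance of Hitting Set, put $D=3r(n+1)+1$ and $Z=6D$. All types have length 1, and the maximum length is 3. A type with *label* $z$ has capacities $(z,Z-z)$. We use the following types:

- a *base type* with label 0 and cost 1;
- for each element $v$, an *element type* with label $D+v$ and cost $r+1$;
- for each $e\in\{1,\dots,r\}$ and $v\in E_e$, a type $(e,v)$ with label $4D+e(n+1)-v$ and cost 1.

For each $e$, the train makes two round trips from $A$. In the first, both trips have demands $(0,1)$. In the second, both have demands $(z_e,3Z-z_e)$, where $z_e=5D+e(n+1)$.

The latter demands require exactly three units, with labels adding up to $z_e$. The remainders of any three labels modulo $D$ add up to less than $D$. So the three quotients, each of which is 0, 1 or 4, add up to 5. Hence the train consists of a base unit, a unit of some element type $v$, and a unit of some type $(e',v')$, with

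$$v+e'(n+1)-v'=e(n+1).$$

Since $|v-v'|<n+1$, we have $e'=e$ and $v=v'\in E_e$. Thus the element types in a circulation of cost $\Phi$ form a hitting set of size less than $\Phi/(r+1)$.

Conversely, take a hitting set of size $\tau$, and choose an element $v_e\in E_e$ from it for each $e$. Buy one base unit, one unit for each element of the hitting set, and one unit of each type $(e,v_e)$. This costs $(r+1)(\tau+1)$. The base unit runs all day. The units $v_e$ and $(e,v_e)$ are coupled at the $A$-end before the second round trip for $e$, and uncoupled after it. This obeys the shunting rule.

Hence cost at most $(r+1)(\tau+1)$ is attainable exactly when there is a hitting set of size at most $\tau$. All numbers are polynomially bounded, which gives strong NP-hardness. If $\tau$ is minimum, then an $\alpha$-approximate circulation yields a hitting set of size less than $\alpha(\tau+1)\le2\alpha\tau$. □

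### 5.3 Long trains

In the remaining case, the vertex cover is stored in the order of the units in a train.

**Theorem 5.** *If the maximum train length is unbounded, then Model 2 is strongly NP-hard for three trains, two stations, one class, and two types whose capacities and costs belong to the input.*

Here the shunting rule is given as a rule. The allowed transitions are not listed in the input.

**Proof.** Let $(G,k)$ be an instance of Vertex Cover, and put $M=n+4$. A small unit has capacity and cost $M$, and a large unit has capacity and cost $M+1$. Both have length 1, and the maximum length is $n+1$. The three trains make simultaneous round trips from $A$.

We prescribe a *size* for each train in each round trip. In the first round trip the sizes are $n+1$, 1 and 1. Before each further round trip there is one *step*, which lowers one size by 1 and raises another by 1. Each edge $uv$ in turn receives $2n$ steps. For $i=1,\dots,n$, step $i$ lowers the size of train 1. It raises the size of train 3 if $i\in\{u,v\}$, and that of train 2 otherwise. The last $n$ steps undo the first $n$ in reverse order.

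The demand of a trip is $M$ times the size of its train, with two exceptions for train 3. Its demand is $M+1$ in the first round trip, and $3M+2$ in the round trip after step $n$ of each edge. The budget is $(n+3)M+k+1$.

A fleet within this budget has at most $n+3$ units. A train of size $j\le n+1$ needs at least $j$ units, since $(j-1)(M+1)<jM$. The sizes always add up to $n+3$. So every train has exactly its prescribed number of units, all units run in every round trip, and at most $k+1$ units are large.

By the shunting rule, a composition cannot change unless its size changes. Nothing therefore happens at $B$. In a step at $A$, one unit is removed from the $A$-end of one train. Since the whole fleet keeps running, the unit added at the $A$-end of the other train has the same type. Thus the initial compositions determine all later ones.

Number the first $n$ positions of train 1 from its $A$-end. Step $i\le n$ of an edge moves the type that started in position $i$, and after $2n$ steps the initial compositions are restored. The initial unit of train 3 must be large. After step $n$ of edge $uv$, train 3 consists of this type and the types from positions $u$ and $v$. Its demand $3M+2$ is met exactly when one of the latter two is large. The positions that initially hold a large unit therefore form a vertex cover of size at most $k$.

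Conversely, take a cover of size $k$. Place large units in its positions and in train 3, and small units elsewhere. Performing the prescribed steps gives a feasible circulation within the budget. □

### 5.4 The polynomial cases

To compare these lower bounds with the algorithm of Alfieri et al. [1], we make its running time explicit. The method is theirs.

**Proposition 1.** *Suppose that the length limits allow at most $U$ units on a trip. Put $\Gamma=(U+1)^{|J|}$ for Model 1 and $\Gamma=(|J|+1)^U$ for Model 2. An optimal circulation can be found in time polynomial in the input size and in $\Gamma^m(U|T|+1)^{|S||J|}$.*

**Proof.** An optimal fleet has no unused units, so it has at most $U|T|$ units. Sort the departures and arrivals by time, with departures first in case of ties. A state between two events records the inventory of each type at each station. It also records the latest load of each train, as a vector of numbers of units in Model 1 and as a composition in Model 2. There are at most $\Gamma$ possible loads per train.

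An arrival adds the load of the train to the inventory. A departure takes a feasible load from the inventory. In Model 2 this load must be an allowed successor of the previous one, unless it is the train's first. An initial state is charged the cost of its inventories. A cheapest path through this acyclic network gives an optimal circulation. □

For fixed numbers of stations and types and a fixed finite maximum length, the running time is $2^{O(m)}$ times a polynomial. By Theorem 2, the exponent cannot be improved to $o(m)$ under ETH. Proposition 1 and Theorems 2 to 5 also give the following classification.

**Corollary 1.** *Consider instances with finite length limits. Bound any selection of the numbers of trains, stations and types and the maximum train length by constants, which are at least 3, 2, 2 and 12, respectively.*

*(a) Model 2 is polynomially solvable if all four quantities are bounded, and strongly NP-hard otherwise.*

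*(b) Model 1 is solvable in pseudo-polynomial time if the first three quantities are bounded, and strongly NP-hard otherwise.*

## 6 Conclusions and further research

The rolling stock circulation problem is strongly NP-hard for two ordinary train unit types on a cyclic line with two stations. For one class and no length limit, a fixed list of types gives a polynomially solvable problem only if one type makes the others superfluous, unless P = NP. Corollary 1 also identifies what the order of the units adds. With few trains, stations and types but long trains, Model 1 is pseudo-polynomially solvable, whereas Model 2 is strongly NP-hard.

Three questions remain open. The proof of Theorem 1(b) uses trips without demand when $b=0$, and we do not know whether positive demands suffice for every hard list of types. In Theorems 3 and 5 the data of the two types depend on the instance, and it would be interesting to fix them as well. Finally, we do not know whether Model 1 is polynomially solvable for fixed numbers of trains, stations and types when the maximum length is written in binary.
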